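# Gradient Descent Converges to Flatter Minima than Gradient Flow in Deep Linear Networks, but Not Always in Nonlinear Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the minima reached by gradient descent (GD) and gradient flow (GF) from the same initialization. Consider a scalar-output linear network of any depth and width, on any dataset, started from a zero first layer and orthogonal later layers of any scale. We prove that, below an explicit stepsize, GD converges linearly to a minimum whose Hessian is strictly smaller than that of GF in every unitarily invariant norm. For wide Gaussian networks with small labels we compute the gap, and show under a conditioning assumption that every Hessian eigenvalue decreases with the stepsize. Nonlinearity can reverse the comparison. For every non-affine activation in a class containing tanh, GELU and softplus, there are two training points on which GD ends strictly sharper than GF. Finally, for general analytic models near the stability threshold, the gain in flatness is proportional to the convergence time.

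## 1. Introduction

Neural networks have many global minimizers, and the optimizer decides which one is returned. Most theorems about this choice concern GF, whereas training uses GD with a finite stepsize $\eta$. Finite steps are widely believed to favor flatter minima, but the two usual arguments do not prove this. Backward error analysis adds the penalty $\frac\eta4|\nabla\mathcal L|^2$ to the loss (Barrett & Dherin, 2021), and this penalty vanishes at every minimizer. Linear stability bounds the final sharpness by $2/\eta$, which says nothing when the GF solution is already stable.

Beneventano & Woodworth (2025) established the comparison for the loss $\frac12(\mathbf a^\top\mathbf b-\Phi)^2$, and found that regularization trades off against speed. They asked what happens with vector inputs, greater depth, nonlinear activations and stochastic gradients. Their model has one residual, so its Hessian at a minimum has one nonzero eigenvalue. With several residuals, the steps taken to fit one direction change the curvature in all the others, and the sign of that change is unclear.

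We study this question for the deep linear objective

$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N|W_L\cdots W_1x_i-y_i|^2, \tag{1}$$

with arbitrary data and depth $L\ge2$, and for nonlinear networks.

### Main Contributions

**1. Location of Convergence in Linear Networks.** From an orthogonal initialization, the GD limit has strictly smaller sharpness, Hessian trace and product of nonzero Hessian eigenvalues than the GF limit (Theorem 1). The data need not be whitened, and the weights may move arbitrarily far. From a Gaussian initialization we obtain an explicit formula for the gap, for any number of outputs and for stepsizes up to any fixed fraction of $2/\text{sharpness}$ (Theorem 2).

**2. Location of Convergence in Nonlinear Networks.** Two nearby inputs with opposite labels reverse the comparison in wide two-layer networks. The final sharpness then increases with the stepsize (Theorem 3).

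**3. Speed of Convergence.** We give a linear rate (Theorem 4). For any analytic model near interpolation, we express the difference between the two limits through their residual curves (Theorem 5).

**Key Implications.**

(i) **The flattening survives depth and arbitrary data.** It can also improve predictions (Corollary 1), which is impossible in the scalar model.

(ii) **Discretization alone does not imply flatness.** Any general argument that it does must fail on a two-point dataset.

(iii) **Flatness costs time near the stability threshold.** We compute the exchange rate (Corollary 2).

**Technical Overview.** With vector inputs, the identity of Beneventano & Woodworth for the layer imbalance becomes an inequality. The inequality fixes the direction in which GD departs from GF, but it allows GD to overshoot the flattest minimizer. We exclude this by viewing the residual as a function on the spectrum of the data covariance and showing that it changes sign at most once. For the other results we run GD with complex labels and stepsizes. Cauchy's estimates then give errors uniform in both the width and the stepsize.

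## 2. Related Work

The closest results are those of Beneventano & Woodworth (2025) and Kreisler et al. (2023). The latter show, under conditions on the initialization, that GD decreases the sharpness of the GF solution in deep networks of scalar weights. Wang et al. (2022) and Liang & Montúfar (2025) study convergence and balancing in scalar factorization at larger stepsizes. The scalar models in these works have a single residual.

Finite steps are known to break the conservation laws of GF (Kunin et al., 2021; Yi & You, 2026). In diagonal linear networks they act like a smaller initialization (Even et al., 2023). Marion & Chizat (2024) bound the sharpness reached by GF in deep linear regression. Stochastic gradient noise can increase sharpness (Xu et al., 2026; Pashakhanloo & Zavatone-Veth, 2026), whereas our Theorem 3 involves no gradient noise. We know of no earlier ordering of the GD and GF Hessians on general data.

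At the Edge of Stability (Cohen et al., 2021), oscillation along the top eigenvector moves GD down the gradient of the sharpness (Damian et al., 2023; MacDonald et al., 2025; MacDonald & Vidal, 2026). Corollary 2 quantifies this mechanism from the stable side. Finite-width corrections to the tangent kernel were developed by Dyer & Gur-Ari (2020) and Roberts et al. (2022). Our expansion is of that type, and our contribution to it is the uniform error bound and the determination of its sign.

We borrow two devices. The reduction to aligned layers goes back to Saxe et al. (2014). Tracking the GF limit of the discrete iterates is used by Li et al. (2022) and Kreisler et al. (2023).

## 3. Preliminaries

We write $\theta(0)$ for the initialization, $\theta^\eta$ for the limit of GD with stepsize $\eta$, and $\theta^0$ for the limit of GF. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ on matrices is the operator norm.

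**Residuals and sharpness.** After subtracting its minimum, each of our losses has the form $\mathcal L=\frac12|f(\theta)-y|^2$. Let $J=Df$ and $K=JJ^\top$. Where the residual $f-y$ vanishes, the Hessian is $J^\top J$. Its nonzero eigenvalues are those of $K$, which we denote $\lambda_1\ge\lambda_2\ge\cdots$. The sharpness is $\lambda_1$.

**Linear networks.** The network has hidden width $n$ and $k$ outputs. The part of $W_1$ orthogonal to the inputs never moves, so we restrict to their span $\mathbb R^d$, on which $\Sigma=\frac1N\sum_ix_ix_i^\top\succ0$. Let $\sigma_{\min}$ be the smallest eigenvalue of $\Sigma$, let $P=W_L\cdots W_1$, and let $P_*$ be the least-squares predictor. Then $f=P\Sigma^{1/2}$ and $y=P_*\Sigma^{1/2}$.

Put $F_l=W_l\cdots W_1$ and $B_l=(W_L\cdots W_{l+1})^\top$, with empty products equal to $I$. The gradient of $\langle G,P\rangle$ in layer $l$ is $B_lGF_{l-1}^\top$. Hence

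$$K[g]=\mathcal K[g\Sigma^{1/2}]\Sigma^{1/2},\qquad \mathcal K[E]=\sum_{l=1}^LB_l^\top B_l\,E\,F_{l-1}^\top F_{l-1}. \tag{2}$$

**The imbalance.** For $k=1$ write $p=P^\top$ and $p_*=P_*^\top$. The *orthogonal initialization of scale* $\alpha>0$ takes $W_1=0$, each $W_l/\alpha$ orthogonal for $1<l<L$, and $W_L/\alpha$ a unit row. Training then changes only a vector $u\in\mathbb R^d$ in the first layer and one gain $a$ shared by the other layers (Appendix A.1). We have $p=a^{L-1}u$, $u_0=0$, $a_0=\alpha$, and

$$u_{t+1}=u_t-a_tz_t,\qquad a_{t+1}=a_t-u_t^\top z_t,\qquad z_t=\eta a_t^{L-2}\Sigma(p_t-p_*). \tag{3}$$

GF conserves the imbalance $Q=a^2-|u|^2$. Under GD, Cauchy–Schwarz gives

$$Q_{t+1}=Q_t+(u_t^\top z_t)^2-a_t^2|z_t|^2\le(1-|z_t|^2)Q_t. \tag{4}$$

The final gain of GF is the root $\bar a\ge\alpha$ of $\bar a^{2L-2}(\bar a^2-\alpha^2)=|p_*|^2$. Define

$$\bar\lambda=L\|\Sigma\|\bar a^{2L-2}\le L\|\Sigma\|\big(\alpha^2+|p_*|^{2/L}\big)^{L-1}.$$

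The sharpness of the GF limit lies between $\bar\lambda/L$ and $\bar\lambda$.

## 4. Location of Convergence

**Theorem 1.** *Take any depth, width and dataset with $k=1$ and $p_*\ne0$, and the orthogonal initialization of any scale $\alpha>0$.*

*(a) If $0<\eta\le1/\bar\lambda$, then GD and GF converge to global minimizers, and*

$$\prod_{i\le j}\lambda_i(\theta^\eta)<\prod_{i\le j}\lambda_i(\theta^0)\qquad\text{for all }1\le j\le d.$$

*Consequently, the Hessian at $\theta^\eta$ is strictly smaller than the Hessian at $\theta^0$ in every unitarily invariant norm.*

*(b) For the same stepsizes, $\lambda_i(\theta^\eta)<\lambda_i(\theta^0)$ for all $i$ with at most one exception. There is no exception if also $\eta\mathcal L(\theta(0))\le\frac34\alpha^2$.*

*(c) Consider any run with arbitrary stepsizes and minibatches that has $|z_t|\le1$ for all $t$ and converges to a global minimizer. Here $z_t$ is formed from the current stepsize and minibatch gradient. At its limit, every product of two or more of the $\lambda_i$, with distinct indices, is strictly smaller than at $\theta^0$.*

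The proof is in Appendix A. For $L=2$, $d=1$ and $\alpha\to0$, the stepsize bound coincides with that of Beneventano & Woodworth.

We next take all weights independent $\mathcal N(0,1/n)$. Labels of constant size then give the feature-learning scaling (Chizat et al., 2024). Labels of size $n^{-1/2}$ give the neural tangent scaling (Jacot et al., 2018). Put

$$R=P(\theta(0))-P_*,\qquad G_t=\eta R\Sigma(I-\eta L\Sigma)^t,$$

and let $s_{\min}(R)$ be the $\min(k,d)$-th singular value of $R$.

**Theorem 2.** *Fix $L,k,\Sigma$ and $\bar\eta<2/(L\|\Sigma\|)$. There is a constant $C$, independent of $n$, with the following property. If $\|P_*\|\le\epsilon\le1/C$, then with probability at least $1-C/(n\epsilon^2)$, simultaneously for all $0<\eta\le\bar\eta$, GD and GF converge to global minimizers and*

$$\mathcal K(\theta^0)[E]-\mathcal K(\theta^\eta)[E]=\frac{L^2(L^2-1)}{12}\sum_{t\ge0}\big(G_tG_t^\top E+EG_t^\top G_t\big) \tag{5}$$

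*up to an error of norm at most $C\eta\epsilon\|R\|^2|E|$. If moreover $s_{\min}(R)^2>C\epsilon\|R\|^2$, then all $kd$ eigenvalues $\lambda_i(\theta^\eta)$ are strictly decreasing on $[0,\bar\eta]$.*

For one output, the last condition holds almost surely once $\epsilon<1/C$. In the neural tangent scaling it holds for every dataset with probability tending to one. To see this, take $\epsilon=n^{-1/4}$ and note that $\sqrt nR$ converges in law to a shifted standard Gaussian matrix, which has full rank.

**Corollary 1.** *Suppose a test input has a nonzero component outside the span of the training inputs. On the event of Theorem 2, its squared prediction error, averaged over the untrained part of $W_1$, is strictly decreasing in $\eta\in[0,\bar\eta]$. No condition on $s_{\min}(R)$ is needed.*

Both statements are proved in Appendix C.

> **Takeaway 1:** *In linear networks, the flattening caused by finite steps persists at every depth and on arbitrary data.*

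### Nonlinear Networks

Consider the network $x\mapsto\frac1n\sum_{j=1}^na_j\varphi(w_j^\top x)$ on $\mathbb R^2$, with all weights independent and uniform on $[-1,1]$. The loss is half the sum of squared errors. Gradients and Hessians are taken in the inner product that averages over neurons, which is the usual mean-field scaling.

Call $\varphi$ *admissible* if it is real on $\mathbb R$ and extends holomorphically, with bounded derivative, to a strip around $\mathbb R$. Examples are tanh, sigmoid, erf, sine, softplus, SiLU and GELU.

**Theorem 3.** *Let $\varphi$ be admissible and not affine. For every sufficiently large $s$, and then every sufficiently small $\beta>0$, the following holds for the two inputs $(s,\pm\beta)$ with labels $\pm\gamma$.*

*Let $\Lambda$ be the limit of $\lambda_1(\theta(0))$ as $n\to\infty$, and fix $\bar\eta<2/\Lambda$. There are $c,\gamma_0>0$ such that for each fixed $\gamma\in(0,\gamma_0]$, with probability tending to one, GD and GF converge to global minimizers and*

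$$\lambda_1(\theta^{\eta'})-\lambda_1(\theta^\eta)\ge c\gamma^2(\eta'-\eta)\qquad\text{for all }0\le\eta<\eta'\le\bar\eta.$$

*The same inequality holds for the trace of the Hessian.*

The gap does not vanish with the width. The proof is in Appendix D.

> **Takeaway 2:** *Every admissible nonlinearity has a dataset on which larger steps give sharper minima.*

## 5. Speed of Convergence

**Theorem 4.** *Under the assumptions of Theorem 1(a), the gain $a_t$ is nondecreasing with limit below $\bar a$, and*

$$\mathcal L(\theta(t))\le\mathcal L(\theta(0))\prod_{s<t}\big(1-\eta\sigma_{\min}a_s^{2L-2}\big)^2\le\mathcal L(\theta(0))\big(1-\eta\sigma_{\min}\alpha^{2L-2}\big)^{2t}.$$

Thus the gain that GD regularizes is also the quantity that sets its rate. To relate speed and location in general, let $f$ take values in $\mathbb R^q$ and write $X(\theta)g=\nabla(g^\top f)(\theta)$. Symbols without an argument are evaluated at $\theta(0)$.

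**Assumption A.** There are $M\ge1$ and a norm $\|\cdot\|$ on the complexified parameter space such that $f$ and $X$ are holomorphic on the unit ball around $\theta(0)$. On this ball, $|f(\theta)-f(\theta(0))|\le M$ and $\|X(\theta)g\|\le M|g|$. Moreover $K\succeq I/M$ and $\bar\eta\lambda_1\le2-1/M$.

Every real-analytic model with $K\succ0$ and $\bar\eta<2/\lambda_1$ satisfies this for some $M$. Let $r=f(\theta(0))-y$, and let $\Pi=I-XK^{-1}J$ be the orthogonal projection onto $\ker J$. Define a linear map $\mathcal H$ on $q\times q$ matrices, and matrices $A_\eta$, by

$$\mathcal H(g\otimes g')=\nabla^2(g^\top f)\,\nabla(g'^\top f),\qquad A_\eta=\eta\sum_{t\ge0}(I-\eta K)^trr^\top(I-\eta K)^t,$$

where $g\otimes g'=gg'^\top$. Let $A_0=\int_0^\infty e^{-tK}rr^\top e^{-tK}dt$. The trace of $A_\eta$ is twice the area under the linearized loss curve, with time measured by $\eta t$.

**Theorem 5.** *Under Assumption A there are $c,C>0$, depending only on $M$ and $q$, such that the following holds when $|r|\le c$. GF converges exponentially to a zero of the loss. For $0<\eta\le\bar\eta$ so does GD, with residual at most $(1-c\eta)^t|r|$. Moreover,*

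$$\big\|\theta^\eta-\theta^0+\Pi\mathcal H\big((A_\eta-A_0)K^{-1}\big)\big\|\le C\eta|r|^3, \tag{6}$$

$$\big\|\partial_\eta\theta^\eta+\Pi\mathcal H\big((\partial_\eta A_\eta)K^{-1}\big)\big\|\le C|r|^3. \tag{7}$$

### Edge-of-Stability Case

The linearized contraction factor $\max_i|1-\eta\lambda_i|$ improves until $\eta=2/(\lambda_1+\lambda_q)$. Up to that point, a larger step in Theorem 2 is both faster and flatter. Beyond it, the factor equals $1-1/T_\eta$, where $T_\eta=1/(2-\eta\lambda_1)$ is the convergence time.

**Corollary 2.** *Let $f$ be analytic, and let $K\succ0$ have a simple top eigenvalue with unit eigenvector $v_1$. Take $r=\gamma\bar r$. Then, as $\eta\uparrow2/\lambda_1$,*

$$\lim_{\gamma\to0}\frac{\lambda_1(\theta^0)-\lambda_1(\theta^\eta)}{\gamma^2}=\frac{(v_1^\top\bar r)^2\,|\Pi\nabla\lambda_1|^2}{2\lambda_1^2}\,T_\eta+O(1).$$

This is consistent with Theorem 3, where the limiting residual is orthogonal to $v_1$. Theorem 5 and Corollary 2 are proved in Appendix B.

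> **Takeaway 3:** *Close to the stability threshold, the reduction in sharpness is proportional to the convergence time.*

## 6. Proof Sketch

For Theorem 1, the minimizers reachable by (3) form a curve indexed by $a$. Inequality (4) places GD at a smaller gain than GF. Lowering $a$ shrinks a full-rank part of $K$ and enlarges a rank-one part, so at most one eigenvalue can increase. The difficulty is to show that the top eigenvalue does not. Let $h=\Sigma p_*$.

**Lemma 1.** *Under the assumptions of Theorem 1(a), for every $t$,*

$$a_t\le a_{t+1}\le\bar a,\qquad |z_t|\le\frac1L,\qquad S_t:=p_t^\top\Sigma(p_*-p_t)\ge0,\qquad b_t:=\frac{u_t^\top h}{|h|}<a_t.$$

The first layer may outgrow the others, but by the last inequality it never does so along $h$. The top curvature direction is no more aligned with $p_*$ than $h$ is. Together these facts keep GD from passing the flattest point of the curve.

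For Theorems 2 and 3, suppose that $r$ lies along the $j$-th eigenvector. By (7), the sign of $\partial_\eta\lambda_i$ is opposite to that of $\langle\Pi\nabla\lambda_i,\Pi\nabla\lambda_j\rangle$. In wide linear networks these inner products are asymptotically nonnegative. For the two-point dataset, the two eigenvalues involve $\varphi'^2$ and $\varphi''^2$ respectively. Their gradients oppose each other because, up to boundary terms,

$$\int(\varphi'^2)'\,(\varphi''^2)'=-\frac43\int\varphi''^4<0.$$

## 7. Conclusion

We proved that GD reaches flatter minima than GF in linear networks of every depth on arbitrary data, under two initialization schemes. We also showed that every admissible nonlinearity can reverse the comparison. For general analytic models, the trade-off between speed and flatness becomes a proportionality at the stability threshold.

**Future work:** Theorem 1 requires one output and an aligned initialization, and it controls the top eigenvalue only for $\eta\le1/\bar\lambda$. Theorem 2 allows random weights, several outputs and larger steps, but requires small labels. We do not know whether the sharpness comparison holds for Gaussian weights and labels of arbitrary size. ReLU networks are not covered, since their kernel is discontinuous in the weights.

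## A. Orthogonal Initialization: Proof of Theorems 1 and 4

In this appendix $D=L-1$.

### A.1 Reduction

Define unit vectors by $o_L=1$ and $o_{l-1}=W_l(0)^\top o_l/\alpha$ for $l\ge2$. Consider weights of the form

$$W_1=o_1u^\top,\qquad W_l=W_l(0)+(a-\alpha)o_lo_{l-1}^\top\quad(l\ge2).$$

For $l\ge1$ they satisfy $F_l=a^{l-1}o_lu^\top$ and $B_l=a^{L-l}o_l$. The gradient of $g^\top p$ is therefore $a^Do_1g^\top$ in the first layer and $a^{D-1}(u^\top g)o_lo_{l-1}^\top$ in layer $l\ge2$. So GF and all gradient steps preserve this form, and (3) follows. By (2), the kernel at a minimizer with gain $a$ is

$$K(a)=a^{2D}\Sigma+Da^{-2}\,\Sigma^{1/2}p_*p_*^\top\Sigma^{1/2}. \tag{8}$$

Under GF, $Q=\alpha^2$, so $a\ge\alpha$ and $\dot{\mathcal L}\le-2\alpha^{2D}\sigma_{\min}\mathcal L$. Since $|p|^2=a^{2D}(a^2-Q)$, the flow is bounded, $p\to p_*$ and $a\to\bar a$.

### A.2 Proof of Theorem 1(c)

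Some $z_t$ is nonzero, because $p_*\ne0$. Iterating (4) gives $Q_\infty<\alpha^2$. The final gain $a$ thus satisfies $a^{2D}(a^2-\alpha^2)<|p_*|^2$, so $0<|a|<\bar a$. As (8) is even in $a$, assume $a>0$.

Let $\rho_i$ be the ratio of the $i$-th eigenvalue of $a^{-2D}K(a)$ to that of $\bar a^{-2D}K(\bar a)$. The first matrix dominates the second, so $\rho_i\ge1$. The matrix determinant lemma gives

$$\prod_{i=1}^d\rho_i=\frac{1+Da^{-2L}|p_*|^2}{1+D\bar a^{-2L}|p_*|^2}<(\bar a/a)^{2L}.$$

For any index set $I$ with $|I|\ge2$ we have $D|I|\ge L$, and hence

$$\prod_{i\in I}\frac{\lambda_i(K(a))}{\lambda_i(K(\bar a))}<(a/\bar a)^{2D|I|-2L}\le1.\qquad\square$$

### A.3 Proof of Lemma 1

For a function $\psi$ on the spectrum of $\Sigma$, define the probability average $\langle\psi\rangle=h^\top\psi(\Sigma)h/|h|^2$. Call $\psi$ *crossing* if $\psi(\sigma)>0$ implies $\psi(\sigma')>0$ for all eigenvalues $\sigma'<\sigma$. We use a form of Chebyshev's inequality.

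**Lemma 2.** *If $\psi$ is crossing, $\langle\psi\rangle\ge0$ and $\omega$ is nonincreasing, then $\langle\omega\psi\rangle\ge(\min\omega)\langle\psi\rangle$.*

*Proof.* Let $\omega_*$ be the value of $\omega$ at the largest eigenvalue where $\psi>0$, or $\max\omega$ if there is none. Then $(\omega-\omega_*)\psi\ge0$ pointwise. $\square$

Set $\kappa=\eta\|\Sigma\|\bar a^{2D}\le1/L$, $\tau_t=\eta a_t^{2D}$ and $\mu_t=(a_{t+1}/a_t)^D$. Define polynomials in $\sigma$ by $m_0=0$ and

$$m_{t+1}=(1-\tau_t\sigma)m_t+\eta a_t^D,\qquad e_t=1-a_t^D\sigma m_t.$$

By (3), $u_t=m_t(\Sigma)h$ and $p_*-p_t=e_t(\Sigma)p_*$. Direct substitution gives

$$m_{t+1}-m_t=\eta a_t^De_t,\qquad e_{t+1}=\mu_t(1-\tau_t\sigma)e_t-(\mu_t-1), \tag{9}$$

$$S_t=a_t^D|h|^2\langle m_te_t\rangle,\qquad a_t(a_{t+1}-a_t)=\eta S_t,\qquad b_t=|h|\langle m_t\rangle. \tag{10}$$

The induction hypothesis at time $t$ is

$$a_0\le\dots\le a_t,\qquad a_s\le\bar a\ \ (s<t),\qquad Q_t\le\alpha^2,\qquad S_t\ge0,\qquad b_t<a_t.$$

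It holds at $t=0$. Assume it at time $t$.

**Step 1: the shape of the residual.** For $s<t$ we have $\mu_s\ge1$, and $1-\tau_s\sigma$ is positive and decreasing on the spectrum. Thus $m_t$ is nonincreasing, and it is positive unless $t=0$. By (9), positive parts obey

$$e_{s+1}^+=\big(\mu_s(1-\tau_s\sigma)e_s^+-(\mu_s-1)\big)^+.$$

Since $e_0=1$, the function $e_t^+$ is nonincreasing. Therefore $m_te_t$ is crossing, and so is $e_t-c$ for every constant $c\ge0$.

**Step 2: the gain and the step.** Lemma 2 with $\omega=1/\sigma$ gives

$$p_t^\top(p_*-p_t)=a_t^D|h|^2\langle m_te_t/\sigma\rangle\ge0.$$

Equivalently, $|p_t|^2+|p_t-p_*|^2\le|p_*|^2$. Since $|p_t|^2\ge a_t^{2D}(a_t^2-\alpha^2)$, we get $a_t\le\bar a$. Using $|p_*|<\bar a^L$, we also get

$$|z_t|\le\kappa,\qquad\eta a_t^{D-1}|h|\le\kappa. \tag{11}$$

Now (4) gives $Q_{t+1}\le\alpha^2$, and (10) gives $a_{t+1}\ge a_t$.

**Step 3: $b_{t+1}<a_{t+1}$.** Let $\Delta=b_{t+1}-b_t=\eta a_t^D|h|\langle e_t\rangle$. If $\Delta\le0$, the claim is immediate. Otherwise $e_t-\langle e_t\rangle$ is crossing, and Lemma 2 with $\omega=m_t$ gives $\langle m_te_t\rangle\ge\langle m_t\rangle\langle e_t\rangle$. By (10), this says $a_t(a_{t+1}-a_t)\ge b_t\Delta$. Since $\Delta/a_t\le|z_t|<1$,

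$$a_{t+1}-b_{t+1}\ge(a_t-b_t)(1-\Delta/a_t)>0.$$

**Step 4: $S_{t+1}\ge0$.** Let $p'=a_t^Du_{t+1}$. Then $p_{t+1}=\mu_tp'$ and $p_*-p'=(I-\tau_t\Sigma)(p_*-p_t)$. By (9), $m_{t+1}e_t\ge m_te_t$ pointwise. Lemma 2 with $\omega=1-\tau_t\sigma$ therefore gives

$$S':=p'^\top\Sigma(p_*-p')=a_t^D|h|^2\langle(1-\tau_t\sigma)m_{t+1}e_t\rangle\ge(1-\kappa)S_t.$$

Put $\nu=\eta S_t/a_t^2$, so that $a_{t+1}=(1+\nu)a_t$. Step 3 gives $p'^\top h\le(1+\nu)a_t^{D+1}|h|$. Bernoulli's inequality gives $(1+\nu)(1-(1+\nu)^{-D})\le D\nu$. With (11), we obtain

$$(1-\mu_t^{-1})\,p'^\top h\le D\nu a_t^{D+1}|h|\le D\kappa S_t.$$

Hence

$$S_{t+1}=\mu_t^2\big[S'-(1-\mu_t^{-1})\,p'^\top h\big]\ge\mu_t^2(1-L\kappa)S_t\ge0.$$

This closes the induction. $\square$

### A.4 Proof of Theorem 4

Regard the loss as a function of $p$. The formula for $p_*-p'$ gives $\mathcal L(p')\le(1-\tau_t\sigma_{\min})^2\mathcal L(p_t)$. The convex function $c\mapsto\mathcal L(cp')$ has derivative $-S_{t+1}/\mu_t\le0$ at $c=\mu_t\ge1$. Thus $\mathcal L(p_{t+1})\le\mathcal L(p')$, which proves the rate. The monotone sequence $a_t$ has a limit $a_\infty$, so the weights converge. Section A.2 gives $a_\infty<\bar a$. $\square$

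### A.5 Proof of Theorem 1(a) and (b)

For a unit vector $v$ put $\xi=\Sigma^{1/2}v$. By (8),

$$\frac{d}{da}v^\top K(a)v=2Da^{-3}\big(a^{2L}|\xi|^2-(\xi^\top p_*)^2\big).$$

Therefore

$$|\xi^\top p_*|\le a_\infty^L|\xi|\quad\Longrightarrow\quad v^\top K(a_\infty)v<v^\top K(\bar a)v. \tag{12}$$

We verify the hypothesis of (12) for a top eigenvector of $K(a_\infty)$, with eigenvalue $\lambda$. The space $V=\operatorname{span}\{\Sigma^jh:j\ge0\}$ contains $p_*$ and is invariant under $K(a_\infty)$. So we can choose $v\in V$ or $v\perp V$. In the second case $\xi^\top p_*=0$.

In the first case, $\lambda>a_\infty^{2D}\sigma$ for every eigenvalue $\sigma$ of $\Sigma|_V$, because no eigenvector of $\Sigma|_V$ is orthogonal to $p_*$. The eigenvalue equation then shows that $\xi$ is a multiple of $\omega(\Sigma)h$, where $\omega(\sigma)=(\lambda-a_\infty^{2D}\sigma)^{-1}$ is positive and increasing on that spectrum. Chebyshev's inequality, Cauchy–Schwarz and Lemma 1 give

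$$\frac{|\xi^\top p_*|}{|\xi|}=|h|\frac{\langle\omega/\sigma\rangle}{\langle\omega^2\rangle^{1/2}}\le|h|\langle1/\sigma\rangle=\frac{p_*^\top h}{|h|}=a_\infty^Db_\infty\le a_\infty^L.$$

Thus $\lambda_1(\theta^\eta)<\lambda_1(\theta^0)$. The cases $j\ge2$ of (a) follow from (c).

For the statement about norms we use two classical facts (Bhatia, 1997, Chapters II and IV). For decreasing positive sequences, domination of all partial products implies domination of all partial sums. Domination of the partial sums of singular values implies domination in every unitarily invariant norm. Our product inequalities remain true after multiplying the GF eigenvalues by some number below one, so the norm inequalities are strict.

For (b), two exceptional indices would contradict (c). Next, since $\kappa\le\frac12$,

$$\mathcal L(p_t)-\mathcal L(p')\ge\tfrac34\tau_t|\Sigma(p_t-p_*)|^2=\frac{3}{4\eta}a_t^2|z_t|^2.$$

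Summing and using (4) gives $Q_\infty\ge\alpha^2-\frac43\eta\mathcal L(\theta(0))$. If the right side is nonnegative, then $|p_*|\le a_\infty^L$, and (12) applies to every $v$. $\square$

## B. The Gap Between the Limits: Proof of Theorem 5

All constants depend only on $M$ and $q$. By Cauchy's estimates, the first two derivatives of $f$, $X$ and $K=Df\,X$ are bounded on the ball of radius $\frac12$. Transposes are taken without conjugation.

**Step 1: convergence for complex data.** For real $0<\eta_0\le\bar\eta$ we have $\|I-\eta_0K\|\le1-\eta_0/(2M^2)$. Let $\Omega$ be the union of the discs $|\eta-\eta_0|<c_1\eta_0$. For small $c_1$, there is $c_2>0$ with $\|I-\eta K\|\le1-2c_2|\eta|$ on $\Omega$.

Suppose that $\|\theta(t)-\theta(0)\|\le\rho$ and that the residual satisfies $|r_t|\le\rho$, with $\rho$ small. Taylor's formula gives

$$r_{t+1}=(I-\eta K)r_t+O(|\eta|\rho|r_t|). \tag{13}$$

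For a small fixed $\rho$, it follows that $|r_{t+1}|\le(1-c_2|\eta|)|r_t|$. Each step has length at most $M|\eta||r_t|$, so the total length is at most $M|r|/c_2$. By induction these bounds hold for all $t$ when the complex residual $r$ is small. The iterates converge locally uniformly, so $\theta^\eta$ is holomorphic in $(r,\eta)$.

The same argument applies to GF in real time, from any complex starting point $\theta$ in a small fixed ball around $\theta(0)$. Its limit $\Psi(\theta)$ is holomorphic in $\theta$ and $r$, and lies in the unit ball. Hence $D^2\Psi$ is bounded on a smaller ball.

**Step 2: a first bound.** The map $\Psi$ is constant along GF, so its derivative vanishes in the direction of a GD step. Thus

$$\|\Psi(\theta(t+1))-\Psi(\theta(t))\|\le C|\eta|^2|r_t|^2.$$

Since $\Psi(\theta(0))=\theta^0$ and $\Psi(\theta^\eta)=\theta^\eta$, summing gives

$$\|\theta^\eta-\theta^0\|\le C|\eta||r|^2. \tag{14}$$

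**Step 3: the quadratic term.** Put $g_t=\eta r_t$, so that $\sum_t|g_t|=O(|r|)$. Uniformly in $t$,

$$\theta(t)-\theta(0)=-X\sum_{s<t}g_s+O(|r|^2),\qquad r_t-r=-K\sum_{s<t}g_s+O(|r|^2).$$

Hence $\theta(t)-\theta(0)=XK^{-1}(r_t-r)+O(|r|^2)$ and $\sum_tg_t=K^{-1}r+O(|r|^2)$. Applying (13) with $\rho=C|r|$ gives

$$|r_t-(I-\eta K)^tr|\le C|\eta|t(1-c_2|\eta|)^{t-1}|r|^2,$$

so $\sum_tg_tr_t^\top=A_\eta+O(|r|^3)$. Now expand $X(\theta(t))$ to first order in $\theta^\eta-\theta(0)=-\sum_tX(\theta(t))g_t$. Since $\Pi X=0$,

$$\Pi(\theta^\eta-\theta(0))=-\Pi\mathcal H\big((A_\eta-K^{-1}rr^\top)K^{-1}\big)+O(|r|^3).$$

Replacing sums by integrals gives the same formula at $\eta=0$. Also, $f(\theta^\eta)=f(\theta^0)$ and (14) imply $J(\theta^\eta-\theta^0)=O(|r|^3)$. Therefore

$$\mathcal E(r,\eta):=\theta^\eta-\theta^0+\Pi\mathcal H\big((A_\eta-A_0)K^{-1}\big)=O(|r|^3).$$

**Step 4: uniformity in the stepsize.** The matrix $A_\eta$ solves

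$$KA_\eta+A_\eta K-\eta KA_\eta K=rr^\top. \tag{15}$$

In an eigenbasis of $K$, its entries are $(rr^\top)_{ij}/(\lambda_i+\lambda_j-\eta\lambda_i\lambda_j)$. On $\Omega$ these denominators have modulus at least $2c_2$, so $A_\eta-A_0=O(|\eta||r|^2)$.

With (14), this gives $\|\mathcal E\|\le C|\eta|$ on a fixed ball in $r$. The function $\mathcal E$ is holomorphic and vanishes to third order at $r=0$. The Schwarz lemma on complex lines through the origin gives $\|\mathcal E\|\le C|\eta||r|^3$, which is (6). Cauchy's estimate on the discs forming $\Omega$ gives (7). $\square$

**Proof of Corollary 2.** By (6), the limit in $\gamma$ equals $\langle\nabla\lambda_1,\Pi\mathcal H((A_\eta-A_0)K^{-1})\rangle$, with $\bar r$ in place of $r$. As $\eta\uparrow2/\lambda_1$, only the $(1,1)$ entry of $(A_\eta-A_0)K^{-1}$ can be unbounded. It equals

$$\frac{\eta(v_1^\top\bar r)^2}{2\lambda_1(2-\eta\lambda_1)}=\frac{(v_1^\top\bar r)^2}{\lambda_1^2}T_\eta+O(1).$$

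Finally, $\mathcal H(v_1\otimes v_1)=\frac12\nabla\lambda_1$. $\square$

## C. Gaussian Initialization: Proof of Theorem 2

Constants may depend on $L,k,\Sigma,\bar\eta$, but not on $n$. Write $W_{l:j+1}=W_l\cdots W_{j+1}$.

### C.1 The initialization

**Lemma 3.** *With probability at least $1-C/(n\epsilon^2)$, every $\|W_l\|\le3$, and for $1\le j\le\min(i,l)$ and $i,l\le L-1$ the following hold up to error $\epsilon$:*

$$F_l^\top F_l=I,\qquad F_l^\top W_{l:j+1}B_j=0,\qquad F_l^\top W_{l:j+1}W_{i:j+1}^\top F_i=(1+\min(i,l)-j)I.$$

*The same holds for the transposed network, in which $F_l$ and $B_{L-l}$ exchange roles.*

*Proof.* Standard Gaussian estimates give bounded moments for $\|W_l\|$ and $\Pr(\|W_l\|>3)\le Ce^{-cn}$. Each entry of the displayed matrices has gradient bounded by a polynomial in these operator norms. By the Gaussian Poincaré inequality, its variance is $O(1/n)$. By Chebyshev's inequality, it remains to compute the means up to $O(1/n)$.

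The first mean is $I$. The second vanishes because the matrix is linear in $W_L$. For the third, integrate out the layers above $\min(i,l)$ and put $Z=W_{\min(i,l):j+1}$. By rotation invariance the mean is $\frac1n\mathbb E\operatorname{tr}\big((ZZ^\top)^2\big)I$. For a fixed symmetric $Y$ and a square Gaussian layer $W$,

$$\mathbb E\operatorname{tr}\big((WYW^\top)^2\big)=\tfrac1n(\operatorname{tr}Y)^2+\big(1+\tfrac1n\big)\operatorname{tr}(Y^2).$$

Moreover $\frac1n\operatorname{tr}(ZZ^\top)$ has mean $1$ and variance $O(1/n)$. So each factor of $Z$ adds $1+O(1/n)$ to the normalized second moment, which equals $1$ for the empty product. $\square$

We work on this event. The second identity with $j=l$ gives $\|P(\theta(0))\|\le\epsilon$, so $\|R\|\le2\epsilon$. By (2), $K$ is within $O(\epsilon)$ of $K_\infty:g\mapsto Lg\Sigma$. On the complex unit ball in the Frobenius norm, all layers have operator norm at most $4$. Thus Assumption A holds with $M$ independent of $n$. The matrices $F_l^\top F_l$ and $B_l^\top B_l$ are bounded holomorphic functions on that ball.

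### C.2 The Gram matrices

Let $g,g'\in\mathbb R^{k\times d}$ have unit norm, and put $G=g\Sigma^{1/2}$ and $G'=g'\Sigma^{1/2}$. For $1\le l\le L-1$, the derivative of $F_l^\top F_l$ in a direction $\delta$ is

$$\sum_{j=1}^lF_l^\top W_{l:j+1}\,\delta_j\,F_{j-1}+\text{transpose}. \tag{16}$$

For $\delta=Xg$ we have $\delta_j=B_jGF_{j-1}^\top$, and (16) is $O(\epsilon)$. So omitting $\Pi$ below changes the result by $O(\epsilon)$.

For $\delta=\mathcal H(g\otimes g')$ we have $\delta_j=\dot B_jGF_{j-1}^\top+B_jG\dot F_{j-1}^\top$, where dots denote derivatives along $Xg'$. The second term contributes $O(\epsilon)$ to (16), by Lemma 3. In the first,

$$\dot B_j=\sum_{i=j}^{L-1}W_{i:j+1}^\top F_i\,G'^\top B_{i+1}^\top B_{i+1}.$$

By Lemma 3, (16) therefore equals $c_l(G'^\top G+G^\top G')+O(\epsilon)$, where

$$c_l=\sum_{j=1}^l\sum_{i=j}^{L-1}(1+\min(i,l)-j),\qquad\sum_{l=1}^{L-1}c_l=\sum_{m=1}^{L-1}m(L-m)^2=\frac{L^2(L^2-1)}{12}.$$

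Define linear maps by

$$\mathcal T_{\rm in}(g\otimes g')=\tfrac12(G^\top G'+G'^\top G),\qquad\mathcal T_{\rm out}(g\otimes g')=\tfrac12(GG'^\top+G'G^\top).$$

Both depend only on the symmetric part of their argument, and both preserve positive semidefiniteness. Put $U_\eta=\partial_\eta(\eta A_\eta)$. Multiplying (15) by $K^{-1}$ on both sides and differentiating gives $(\partial_\eta A_\eta)K^{-1}+K^{-1}\partial_\eta A_\eta=U_\eta$. Now apply (7) and the chain rule, to the network and to its transpose:

$$\begin{aligned}\partial_\eta(F_l^\top F_l)(\theta^\eta)&=-c_l\,\mathcal T_{\rm in}(U_\eta)+O(\epsilon\|R\|^2),\\ \partial_\eta(B_l^\top B_l)(\theta^\eta)&=-c_{L-l}\,\mathcal T_{\rm out}(U_\eta)+O(\epsilon\|R\|^2).\end{aligned} \tag{17}$$

The linear equation (15) has a uniformly bounded inverse. So we may replace $K$ by $K_\infty$ in the definition of $U_\eta$ without changing the error, and we do so from now on. Then $\mathcal T_{\rm in}(\eta A_\eta)=\sum_tG_t^\top G_t$ and $\mathcal T_{\rm out}(\eta A_\eta)=\sum_tG_tG_t^\top$.

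All Gram matrices at $\theta^\eta$ are $I+O(\epsilon)$. Differentiating (2) gives

$$\partial_\eta\mathcal K(\theta^\eta)[E]=-\frac{L^2(L^2-1)}{12}\big(\mathcal T_{\rm out}(U_\eta)E+E\,\mathcal T_{\rm in}(U_\eta)\big)+O(\epsilon\|R\|^2|E|). \tag{18}$$

Since $\theta^\eta$ is continuous at $\eta=0$ by (14), integration proves (5).

### C.3 Monotonicity

The matrix $\partial_\eta A_\eta$ solves (15) with right side $KA_\eta K\succeq0$. The solution operator $Y\mapsto\eta\sum_t(I-\eta K)^tY(I-\eta K)^t$ preserves positive semidefiniteness. Hence $\partial_\eta A_\eta\succeq0$ and $U_\eta\succeq A_\eta\succeq A_0$. It follows that

$$\mathcal T_{\rm out}(U_\eta)\succeq\frac{R\Sigma R^\top}{2L},\qquad\mathcal T_{\rm in}(U_\eta)\succeq\int_0^\infty e^{-tL\Sigma}\Sigma R^\top R\,\Sigma e^{-tL\Sigma}dt. \tag{19}$$

Both right sides are positive semidefinite. The first if $k\le d$, and the second if $k\ge d$, dominates $\sigma_{\min}s_{\min}(R)^2I/(2L)$. So (18) is negative definite when $s_{\min}(R)^2>C\epsilon\|R\|^2$. By (2), $K(\theta^\eta)$ is then strictly decreasing in the positive definite order, and so is each of its eigenvalues. $\square$

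**Proof of Corollary 1.** Split the test input as $x_\parallel+x_\perp$ and let $y'$ be its label. The vector $W_1x_\perp$ has law $\mathcal N(0,|x_\perp|^2I/n)$ and is independent of training. The averaged error is therefore

$$|P_*x_\parallel-y'|^2+\frac{|x_\perp|^2}{n}\operatorname{tr}(B_1^\top B_1)(\theta^\eta).$$

By (17) and (19), the derivative of the trace is at most $-c\|R\|^2+C\epsilon\|R\|^2$. This is negative for small $\epsilon$, since $R\ne0$ almost surely. $\square$

## D. Nonlinear Activations: Proof of Theorem 3

Let $x_\pm=(s,\pm\beta)$ and $v_\pm=(1,\pm1)/\sqrt2$. For one neuron $(a,w)$ define

$$\psi_+=\frac{\varphi(w^\top x_+)+\varphi(w^\top x_-)}2,\qquad\psi_-=\frac{\varphi(w^\top x_+)-\varphi(w^\top x_-)}{2\beta},\qquad k_\pm=\psi_\pm^2+a^2|\nabla_w\psi_\pm|^2.$$

Then $v_+^\top Kv_+$ and $v_-^\top Kv_-$ are the averages over neurons of $2k_+$ and $2\beta^2k_-$. Put $\Gamma=\mathbb E[\nabla k_+\cdot\nabla k_-]$, with gradients in $(a,w)$.

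**Step 1: $\Gamma<0$.** As $\beta\to0$, the functions $k_\pm$ converge in $C^1([-1,1]^3)$ to

$$k_+=\varphi^2+a^2s^2\varphi'^2,\qquad k_-=(w_2^2+a^2)\varphi'^2+a^2w_2^2s^2\varphi''^2,$$

where $\varphi$ and its derivatives are evaluated at $sw_1$. By Cauchy's estimates, $\varphi',\varphi'',\varphi'''$ are bounded on $\mathbb R$. Also $\varphi(sw_1)=O(s)$. Using $\mathbb Ea^4=\frac15$ and $\mathbb Ew_2^2=\frac13$, we find at $\beta=0$ that

$$\Gamma=\tfrac4{15}s^6\,\mathbb E[\varphi'\varphi''^2\varphi''']+O\big(s^5\,\mathbb E|\varphi''|+s^4\big).$$

Let $I_s=\int_{-s}^s\varphi''^4$. This is bounded away from zero for large $s$, because $\varphi$ is not affine. Integration by parts gives

$$\mathbb E[\varphi'\varphi''^2\varphi''']=\frac1{6s}\Big(\big[\varphi'\varphi''^3\big]_{-s}^s-I_s\Big).$$

The boundary term is $o(I_s)$. If $I_s\to\infty$, this is because the term is bounded. Otherwise the Lipschitz function $\varphi''$ lies in $L^4(\mathbb R)$ and so tends to zero at infinity. Hölder's inequality gives $\mathbb E|\varphi''|\le(I_s/2s)^{1/4}=o(I_s)$. Therefore

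$$\Gamma=-\tfrac2{45}s^5I_s\,(1+o(1))\qquad(s\to\infty).$$

Fix a large $s$. By continuity, every sufficiently small $\beta>0$ satisfies

$$\Gamma+\beta^2\,\mathbb E|\nabla k_-|^2<0,\qquad 0<\Lambda_-:=2\beta^2\,\mathbb Ek_-<\Lambda:=2\,\mathbb Ek_+. \tag{20}$$

**Step 2: the wide limit.** Use a constant multiple of the maximum norm on the weights, chosen so that preactivations stay inside the strip on the unit ball. The initial weights are bounded, so the bounds on $f$ and $X$ in Assumption A are independent of $n$.

By the law of large numbers and the symmetry $w_2\mapsto-w_2$,

$$K\to\Lambda v_+v_+^\top+\Lambda_-v_-v_-^\top$$

in probability. Thus Assumption A holds with a fixed $M$, with probability tending to one. The initial output and the derivatives $DK[Xg]$ are averages of functions odd in $a$, so they tend to zero. Hence $r\to-\sqrt2\gamma v_-$, and $\Pi$ has no effect on derivatives of $K$ in the limit. By (15), uniformly in $\eta\le\bar\eta$,

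$$(\partial_\eta A_\eta)K^{-1}\to\frac{2\gamma^2}{\Lambda_-(2-\eta\Lambda_-)^2}\,v_-v_-^\top.$$

We also have $\mathcal H(v_-\otimes v_-)=\frac12\nabla(v_-^\top Kv_-)$, and $\lambda_1$ is simple with a gap independent of $n$. So (7) and the chain rule give

$$\partial_\eta\lambda_1(\theta^\eta)=-\frac{4\beta^2\,\Gamma}{\Lambda_-(2-\eta\Lambda_-)^2}\,\gamma^2+O(\gamma^3)+o(1).$$

The errors are uniform in $0<\eta\le\bar\eta$, and $o(1)$ tends to zero in probability as $n\to\infty$. For $\operatorname{tr}K$, the same formula holds with $\Gamma+\beta^2\mathbb E|\nabla k_-|^2$ in place of $\Gamma$.

By (20), both leading coefficients are positive. Choose $\gamma_0$ small enough to absorb the cubic error, let $n\to\infty$, and integrate from $\eta$ to $\eta'$. $\square$
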